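# Exact Minimax Exponents and the Critical Window Length for Learning Chaotic Maps from Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A chaotic map usually has to be learned from stretches of trajectory in which every state is corrupted by measurement noise. We determine how the best achievable accuracy depends on the length $k$ of these windows and on the total number $N$ of observations. The maps are $C^s$ perturbations of $x\mapsto bx$ on the $D$-dimensional torus, and the noise is Gaussian with a fixed level $\sigma$. Noise multiplies the dimension of the problem by a factor $\Delta(\sigma)>1$, defined through the posterior Fourier coefficients of the unperturbed system. Put $d=D\Delta(\sigma)$ and assume $d\le4s$. The local minimax error is then the larger of $b^{-sk}$ and $N^{-s/(2s+d)}$, up to a logarithmic factor and an arbitrarily small change of exponent. One-step data allow only logarithmic rates. Each further step in the window gains a factor $b^s$ until the length reaches $k_*=\log_bN/(2s+d)$, and longer windows, including a single unbroken trajectory, do not improve the exponent. The optimal forecast horizon is $s\min(k,k_*)$ steps to first order.

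> Forecasting models can be trained on pairs of consecutive measurements or on longer sequences. Without noise, the pairs already describe the evolution rule. With noise, the learner does not know where each pair really started, and chaos prevents the noise from being filtered out. Chaos also helps, because later measurements magnify small differences in the starting point. We compute the balance between these two effects for a basic family of chaotic systems. The result tells how long training sequences need to be, how accurate any learner can become, and how far ahead it can forecast.

## I. Introduction

The theory of learning a dynamical system is well developed when its state is observed exactly and randomness enters through the dynamics. A $C^s$ map in dimension $D$ can then, under suitable conditions, be learned at the regression rate $N^{-s/(2s+D)}$ (Stone, 1982; Ziemann and Tu, 2022; Wang and Tyagi, 2026). Deterministic dynamics observed through noise behave differently. Lalley (1999) and Lalley and Nobel (2006) showed that small bounded noise can be removed by matching long windows, whereas Gaussian noise cannot be removed from a hyperbolic system. The latter authors asked whether estimation is still possible in that case. The survey of McGoff, Mukherjee and Pillai (2015) identifies this setting as the least developed part of the subject.

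Subsequent work established consistency, for maximum likelihood (McGoff et al., 2015) and for learning the best forecast from one noisy observation (Steinwart and Anghel, 2009). Viewing consecutive observations as a regression with Gaussian errors in the variables suggests logarithmic rates (Fan and Truong, 1993). For diffusions, high-frequency sampling avoids such rates (Maillet and Szymanski, 2024), but a map cannot be sampled faster. To our knowledge, the minimax exponent has not been determined for any nonparametric class of chaotic maps at a fixed Gaussian noise level.

The related choice of a training window is also unresolved. It has been studied through gradient growth (Mikhaeil, Monfared and Durstewitz, 2022) and for linear systems (Somalwar et al., 2025). Recent experiments on multistep training reach differing conclusions (Brunzema, Hose and Trimpe, 2026; Chakraborty, Kim and Maulik, 2026).

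We treat both problems for smooth expanding maps near $x\mapsto bx$, with no restriction on the learner. The data are independent noisy windows of length $k$, containing $N$ observations in total. We ask three questions. What is the exact exponent of the minimax error? How long must a window be to attain it? For how many steps can the learned map be iterated before its forecasts fail?

The answers depend on one number, the effective dimension $d$ of Definition 2. Windows of length $k$ force an error of order at least $(b^k\sqrt{\log N})^{-s}$ (Theorem 8). If $d\le4s$, no window length gives an exponent better than $s/(2s+d)$ (Theorem 9). An estimator matches both exponents (Theorem 11). These bounds determine the critical window and the forecast horizon (Corollaries 12 and 13). Section IV shows that $d>D$ at every noise level, so the regression exponent is never attained.

The result is local in the map: the loss of exponent in the upper bound tends to zero with the radius of the class. The noise level stays fixed throughout. Only the lower bound for long windows uses $d\le4s$. For the doubling map of the unit circle, this condition holds for every $s>1$ when $\sigma\le1/4$.

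## II. Observation Model

### A. Maps, windows and risk

Let $\mathbb T^D=\mathbb R^D/\mathbb Z^D$. We write $|\cdot|$ for the maximum norm and the induced distance on the torus, and $\|f-g\|=\sup_x|f(x)-g(x)|$. Fix an integer $b\ge2$ and numbers $s>1$, $B>0$ and $\sigma>0$. The Hölder norm $C^s$ controls derivatives up to order $\lceil s\rceil-1$, the highest ones with Hölder exponent $s+1-\lceil s\rceil$.

**Definition 1 (Class and minimax risk).** For $0<r\le1/8$, let $\mathcal F_r$ consist of the maps $f(x)=bx+u_f(x)\bmod1$, where $u_f:\mathbb T^D\to\mathbb R^D$ has $C^s$ norm at most $B$ and has supremum and Lipschitz constant at most $r$. A *window* of length $k\ge2$ is
$$Y_j=f^j(X)+\sigma\xi_j\bmod1,\qquad0\le j<k.$$
Here $X$ has the unique invariant probability density of $f$, and the $\xi_j$ are independent standard Gaussian vectors, independent of $X$. Given $n$ independent windows, put $N=nk$ and
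$$\mathcal R_r(n,k)=\inf_{\hat f}\sup_{f\in\mathcal F_r}\mathbb E\|\hat f-f\|.$$

One-step data correspond to $k=2$, and a single trajectory to $n=1$.

### B. The effective dimension

Write $e(t)=\exp(2\pi it)$.

**Definition 2 (Effective dimension and critical window).** Let $\Theta$ be uniform on $\mathbb T$ and let $Y_j=b^j\Theta+\sigma\xi_j\bmod1$. For $m\in\mathbb Z$ and $L\ge1$ define
$$\lambda_L(m;\sigma)=\mathbb E\big|\mathbb E[e(m\Theta)\mid Y_0,\dots,Y_{L-1}]\big|^2,\qquad Z_L(\sigma)=\sum_{m=0}^{b^L-1}\frac1{\lambda_L(m;\sigma)},$$
and
$$\Delta(\sigma)=\lim_{L\to\infty}\frac{\log_bZ_L(\sigma)}L,\qquad d=D\Delta(\sigma),\qquad k_*=\frac{\log_bN}{2s+d}.$$

Lemma 4 shows that the limit exists. Without noise, $Z_L$ would count the frequencies below $b^L$. With noise, each frequency is weighted by the cost of estimating it.

## III. Theoretical Framework

We first study these costs for the linear map. They then determine both the least favorable perturbation and the variance of the estimator.

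### A. Setup and Standing Assumptions

- **Constants.** Positive constants $c,C$ may depend on the fixed parameters and on chosen tolerances, but never on $f,n,k$.
- **Noise.** The density $\varphi$ of the noise on the torus is smooth and positive. Every derivative of $\log\varphi$ is therefore bounded.
- **Two-point bound.** If two targets are at distance $a$ and their data laws are within $1/2$ in total variation, every estimator has risk at least $a/4$ at one of them (Le Cam's method; see Tsybakov, 2009).

**Lemma 3 (Regularity and forgetting of the filter).** *Let $f\in\mathcal F_{1/8}$, let $X_j=f^j(X)$ be stationary as above, and observe $Y_j=H(X_j)+\sigma\xi_j\bmod 1$, where $H:\mathbb T^D\to\mathbb T^D$ is 2-Lipschitz. There are uniform constants $C$ and $\vartheta<1$ such that:*

*(i) the density of $X_j$ given the earlier observations lies in $[1/C,C]$;*

*(ii) the log-density of $Y_j$ given the earlier observations changes by at most $C\vartheta^W$ if only the last $W$ are retained.*

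*Proof.* This is the standard cone argument. Put $\alpha=\min(s-1,1)$. Let $\mathcal C_\Lambda$ be the cone of positive functions whose logarithm is $\alpha$-Hölder with constant at most $\Lambda$. Up to normalization, one filtering step sends $p$ to
$$x'\longmapsto\sum_{f(x)=x'}\frac{p(x)\varphi(y-H(x))}{|\det Df(x)|}.$$
Inverse branches contract distances by a factor at most $2/3$. This operator therefore maps $\mathcal C_\Lambda$ into $\mathcal C_{(2/3)^\alpha(\Lambda+C)}$, which has a strictly smaller constant when $\Lambda$ is large. The same holds without the factor $\varphi$, so the invariant density belongs to $\mathcal C_\Lambda$. Probability densities in this cone lie between $e^{-\Lambda}$ and $e^\Lambda$, proving (i).

The smaller cone has finite diameter in the Hilbert metric of $\mathcal C_\Lambda$. By Birkhoff's theorem, each step contracts that metric by a uniform factor (Birkhoff, 1957; Liverani, 1995). For probability densities the metric dominates $\sup|\log(p/p')|$. Comparing the full filter with one restarted from the invariant density $W$ steps earlier gives (ii). ∎

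### B. The Cost of Unbiased Estimation Along an Orbit

For a trigonometric polynomial $F(x)=\sum_aF_a\,e(a\cdot x)$ in any number of variables, put
$$F^{\sharp\sigma}(y)=\sum_aF_a\,e^{2\pi^2\sigma^2\|a\|_2^2}e(a\cdot y),\qquad\|F\|_{\sigma,x}^2=\mathbb E|F^{\sharp\sigma}(x+\sigma\xi)|^2.$$
Then $F^{\sharp\sigma}(x+\sigma\xi)$ has mean $F(x)$. This is the classical unbiased correction for Gaussian measurement error (Stefanski, 1989).

In the rest of this subsection the system is that of Definition 2. Its orbits $O(\theta)=(\theta,b\theta,\dots,b^{L-1}\theta)$ form a subgroup $\Gamma$ of $\mathbb T^L$. A function $T$ has *type* $m$ if
$$T(x+O(\theta))=e(m\theta)T(x).$$
For example, $e(a\cdot x)$ has type $\sum_ja_jb^j$. The smooth function $U_m(y)=\mathbb E[e(m\Theta)\mid Y=y]$ has type $m$.

**Lemma 4 (Optimal unbiased estimators).** *Functions of different types are orthogonal under the law of $Y$. Every continuous $T$ of type $m$ satisfies*
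$$|\mathbb ET(\sigma\xi)|^2\le\lambda_L(m;\sigma)\,\mathbb E|T(\sigma\xi)|^2,\tag{1}$$
*and*
$$1/\lambda_L(m;\sigma)=\inf\{\|F\|_{\sigma,0}^2:\ F\text{ a trigonometric polynomial of type }m,\ F(0)=1\}.\tag{2}$$
*The quantity $\lambda_L(m;\sigma)$ is positive, nondecreasing in $L$ and nonincreasing in $\sigma$. The limit $\Delta$ exists, and $b^{\Delta L}\le Z_L\le Z_1^L$.*

*Proof.* We have $T(Y)=e(m\Theta)T(\sigma\xi)$. This gives orthogonality, and also
$$\mathbb ET(\sigma\xi)=\mathbb E[T(Y)e(-m\Theta)]=\mathbb E[T(Y)\overline{U_m(Y)}].$$
Cauchy–Schwarz gives (1), with equality at $T=U_m$. The choice $T=e(my_0)$ shows positivity. The Fourier partial sums of $U_m$ have type $m$ and converge uniformly, which gives (2).

Monotonicity follows from Jensen's inequality, since observations can be discarded and noise can be added. Multiplying polynomials on two consecutive blocks in (2) gives
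$$\lambda_{L+L'}(m+b^Lm')\ge\lambda_L(m)\lambda_{L'}(m').$$
Thus $Z_{L+L'}\le Z_LZ_{L'}$, and Fekete's lemma finishes the proof. ∎

**Lemma 5 (Modulation and differentiation).** *For $\sigma<\sigma'$, every integer vector $a$ and every multi-index $\alpha$,*
$$\|e(a\cdot\,)\,\partial^\alpha F\|_{\sigma,x}\le Ce^{C\|a\|_2^2}\|F\|_{\sigma',x}.$$
*The constant depends only on $\sigma$, $\sigma'$ and the order of $\alpha$.*

*Proof.* By passing through an intermediate noise level, we may treat the two operations separately. Put $\tau^2=\sigma'^2-\sigma^2$ and let $\zeta$ be standard Gaussian. With $\mathrm{He}_\alpha$ denoting the Hermite polynomial,
$$(\partial^\alpha F)^{\sharp\sigma}(y)=\tau^{-\sum_j\alpha_j}\,\mathbb E\big[\mathrm{He}_\alpha(\zeta)F^{\sharp\sigma'}(y+\tau\zeta)\big],$$
$$(e(a\cdot\,)F)^{\sharp\sigma}(y)=e(a\cdot y)\,e^{2\pi^2\sigma^2\sigma'^2\|a\|_2^2/\tau^2}\,\mathbb E\big[e(-\sigma^2a\cdot\zeta/\tau)F^{\sharp\sigma'}(y+\tau\zeta)\big].$$
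Both identities are verified on a single character using the Gaussian characteristic function. Apply Cauchy–Schwarz in $\zeta$, and average over $y=x+\sigma\xi$. ∎

Lemma 5 spends a small amount of noise. The next lemma shows that this has a small effect on the exponent.

**Lemma 6 (Continuity).** *The function $\Delta$ is nondecreasing and continuous on $(0,\infty)$.*

*Proof.* Monotonicity follows from Lemma 4. Parametrize the noise by its variance $\nu$, restricted to a compact interval, and fix $0<\gamma<1/2$. Let $U=U_m$ and $\lambda=\lambda_L(m)$ at variance $\nu$, so that $|U|\le1$. The function
$$\Phi(t)=\int_{\mathbb R^L}U(y)\,(2\pi(\nu+t))^{-L/2}e^{-\|y\|_2^2/(2(\nu+t))}\,dy$$
is holomorphic for $|t|<\nu$, and $\Phi(0)=\lambda$. For a small $t_1$ independent of $\nu,L,m$, we have
$$|\Phi(t)|\le\Big(\frac{|\nu+t|}{\operatorname{Re}(\nu+t)}\Big)^{L/2}\le e^{\gamma L}\qquad(|t|\le t_1).$$
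After decreasing $t_1$, Hölder's inequality for the ratio of the two Gaussian densities also gives
$$\mathbb E|U(\sqrt{\nu+t}\,\xi)|^2\le\lambda^{1-\gamma}e^{\gamma L}\qquad(0\le t\le t_1).$$

Slit the disc $|t|<t_1$ along $[t_0,t_1]$. If $t_0>0$ is small enough, the slit has harmonic measure at least $1-\gamma$ from the origin. On the slit $|\Phi|\le1$, so the two-constants theorem (Ransford, 1995) gives
$$\lambda\le e^{\gamma^2L}\max_{[t_0,t_1]}|\Phi|^{1-\gamma}.$$
Hence $|\Phi(t)|\ge\lambda^{1+2\gamma}e^{-\gamma L}$ at some point of the slit.

Apply (1) to $U$ at variance $\nu+t$. By monotonicity, $\lambda_L(m)$ at variance $\nu+t_0$ is at least $\lambda^{1+5\gamma}e^{-3\gamma L}$. Summing reciprocals yields
$$\Delta(\sqrt{\nu+t_0})\le(1+5\gamma)\Delta(\sqrt\nu)+3\gamma/\log b.$$
Since $t_0$ is uniform in $\nu$, this proves continuity from both sides. ∎

Definition 2 estimates frequencies below $b^L$ from only $L$ observations. To allow an arbitrarily long past and future, put
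$$\lambda^*(m;\sigma)=\sup_{0\le j<W}\lambda_W(b^jm;\sigma),$$
where the supremum runs over both $j$ and $W$.

**Lemma 7 (Longer windows do not change the exponent).** *For every $\delta>0$ there is $c>0$ such that, for all $L$,*
$$\sum_{0\le m<b^L}1/\lambda^*(m;\sigma)\ge c\,b^{(\Delta(\sigma)-\delta)L}.$$

*Proof.* Let $p(y\mid\theta)=\prod_{j<L}\varphi(y_j-b^j\theta)$ and $A^L_m(y)=\int e(m\theta)p(y\mid\theta)\,d\theta$. Then $\lambda_L(m)=\int|A^L_m|^2/A^L_0\,dy$. The bounds on $\log\varphi$ give $|\partial_\theta^ip|\le C_ib^{iL}p$. Integration by parts therefore gives, for every $\beta$,
$$\lambda_L(m)\le C_\beta(1+|m|/b^L)^{-\beta}.\tag{3}$$

Split a window into blocks $y',y''$ of lengths $L,L'$. Expanding the likelihood of $y''$ in a Fourier series gives
$$A_m^{L+L'}(y',y'')=\sum_{l\in\mathbb Z}A^L_{m-b^Ll}(y')A^{L'}_l(y'').$$
Lemma 3(i) gives $A_0^{L+L'}\ge cA_0^LA_0^{L'}$. Orthogonality in $y''$ now yields
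$$\lambda_{L+L'}(m)\le C\sum_l\lambda_L(m-b^Ll)\lambda_{L'}(l).\tag{4}$$

Fix $0\le m<b^L$. In bounding $\lambda_W(b^jm)$ we may assume $W>j+L$. Cutting at time $j$ and then at time $j+L$, we obtain from (3) and (4)
$$\lambda_W(b^jm)\le C_\beta\sum_l(1+|l|)^{-\beta}\lambda_{W-j}(m+l),\qquad\lambda_{W-j}(m+l)\le C\sum_{l'}\lambda_L(m+l+b^Ll').$$
The first inequality is trivial when $j=0$. Put $\ell=\lceil\eta L\rceil$, where $0<\eta<1$. Truncate the first sum using $\lambda\le1$ and the second using (3). For $\beta>1$ this gives
$$\lambda^*(m)\le C_\beta\Big(b^\ell\max_{|l|,|l'|<b^\ell}\lambda_L(m+l+b^Ll')+b^{\ell(1-\beta)}\Big).\tag{5}$$

Let $\sigma_0<\sigma$, and let $m'=m+b^Ll''$ with $0\le l''<b^\ell$. Each frequency in the maximum differs from $m'$ by $\sum_{i<L+\ell}a_ib^i$, where at most $2\ell$ of the integers $a_i$ are nonzero and $|a_i|<2b$. By (2) and Lemma 5, the maximum is at most $Ce^{C\ell}\lambda_{L+\ell}(m';\sigma_0)$, with $C$ independent of $\eta$.

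Choose $\beta$ so large that
$$b^{\ell(1-\beta)}\le Z_1(\sigma_0)^{-2L}\le\lambda_{L+\ell}(m';\sigma_0).$$
Taking reciprocals in (5) and summing over $m$ and $l''$ gives
$$\sum_{0\le m<b^L}1/\lambda^*(m;\sigma)\ge c\,e^{-C\ell}Z_{L+\ell}(\sigma_0)\ge c\,e^{-C\ell}b^{\Delta(\sigma_0)L}.$$
Choose $\sigma_0$ close to $\sigma$ using Lemma 6, and then choose $\eta$ small. ∎

### C. Lower Bounds

Both lower bounds use changes of coordinates. Let $v$ be a real trigonometric polynomial on $\mathbb T^D$ with frequencies at most $2M$ and $|v|\le a=c_0M^{-s}$. With $\mathbf e_1$ the first coordinate vector, set
$$H(\theta)=\theta+v(\theta)\mathbf e_1,\qquad f_v(x)=H(bH^{-1}(x)).$$
Bernstein's inequality gives $\|v\|_{C^s}\le Cc_0$. For small $c_0$ the map $H$ is therefore a $C^s$ diffeomorphism, and
$$u_{f_v}(H(\theta))=(v(b\theta)-bv(\theta))\mathbf e_1.\tag{6}$$
Thus $f_v\in\mathcal F_r$ when $c_0$ is small in terms of $r$ and $B$. Its stationary orbit is $H(b^j\Theta)$, with $\Theta$ uniform.

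**Theorem 8 (Limit imposed by the window).** *For every $r$ and all $n,k$,*
$$\mathcal R_r(n,k)\ge c\,(b^k\sqrt{\log N})^{-s}.$$

*Proof.* Compare $v=a\cos2\pi M\theta_1$ with $v=a\cos4\pi M\theta_1$. By (6), each perturbation equals $(v(bx)-bv(x))\mathbf e_1+O(c_0a)$. The component at frequency $M$ of the difference of the main terms is $-ab\cos2\pi Mx_1$. Hence the two maps are at distance at least $a/2$ for small $c_0$.

Only the first coordinate of the data depends on the hypothesis. Define
$$G_y(\theta,\eta)=\prod_{j<k}\varphi(y_j-b^j\theta-a\cos2\pi b^j\eta).$$
The two window densities are $p_M$ and $p_{2M}$, where $p_M(y)=\int G_y(\theta,M\theta)\,d\theta$. Let $\hat G_y(m,\eta)$ denote the Fourier coefficients in $\theta$. Since $|\varphi(x+it)|\le e^{t^2/(2\sigma^2)}\varphi(x)$ and $\sum_{j<k}b^{2j}\le b^{2k}$, shifting the contour gives
$$|\hat G_y(m,\eta)|\le e^{-2\pi^2\sigma^2m^2/b^{2k}}\hat G_y(0,\eta).$$
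Substituting $\theta=(\eta+i)/M$ for $0\le i<M$ shows that
$$p_M(y)=\sum_{l\in\mathbb Z}\int_0^1\hat G_y(lM,\eta)e(l\eta)\,d\eta.$$
The term $l=0$ is a probability density common to both hypotheses. For $M=\lceil Cb^k\sqrt{\log N}\rceil$ with $C$ large, the other terms have total $L^1$ norm at most $1/(4N)$. The laws of the $n$ windows are then within $1/2$ in total variation, and the two-point bound applies. ∎

**Theorem 9 (Limit imposed by the sample size).** *Suppose $d\le4s$. For every $r$, every $\delta>0$ and all $n,k$,*
$$\mathcal R_r(n,k)\ge c\,N^{-(1+\delta)s/(2s+d)}.$$

*Proof.* By Theorem 8 we may assume that $N$ is large. Let $M$ be the smallest power of $b$ with $M^{2s+d}\ge N^{1+\delta}$. For $\sigma_1<\sigma$ put
$$Z=\sum_{0\le m<M}\frac1{\lambda^*(m;\sigma_1)},\qquad w(t)=\frac1Z\sum_{0\le m<M}\frac{e(mt)}{\lambda^*(m;\sigma_1)},\qquad v(\theta)=a\operatorname{Re}\prod_{i=1}^Dw(\theta_i).$$
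By Lemmas 6 and 7, we can fix $\sigma_1$ so that $Z^D\ge cM^dN^{-\delta/2}$.

We have $|v|\le v(0)=a$. By (6), $u_{f_{\pm v}}(\pm a\mathbf e_1)=\mp(b-1)a\mathbf e_1$. Both perturbations are $1/8$-Lipschitz, so $\|f_v-f_{-v}\|\ge a$.

Let $K_W$ be the Kullback–Leibler divergence between the two laws of a window of length $W=\lceil C\log N\rceil$. In the chain rule for the full data, Lemma 3(ii) lets us retain at most $W-1$ past observations, at a cost $O(\vartheta^W)$ per term. By stationarity, each resulting term is at most $K_W$. The total divergence is therefore at most $NK_W+o(1)$ if the constant in $W$ is large.

Let $p_\pm$ be the two densities of such a window, and let $p_0$ be the density for the linear map. Expectations below refer to the linear map. Put $S_j=-\partial_1\log\varphi(Y_j-b^j\Theta)$. Since $Wa\to0$, we have $p_-\ge cp_0$. Expand the likelihood in the amplitude of $v$. The quadratic terms cancel, leaving
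$$\frac{p_+-p_-}{2p_0}=\sum_{j<W}\mathbb E[S_jv(b^j\Theta)\mid Y]+O(W^3a^3).\tag{7}$$

To bound the sum, first take $D=1$. The function $V=\mathbb E[S_je(m\Theta)\mid Y]$ has type $m$. For each trigonometric polynomial $F$ of that type, $\mathbb E[F^{\sharp\sigma}(Y)\overline V]=\partial_jF(0)$. By (2) and Lemma 5,
$$|\partial_jF(0)|^2\le\lambda_W(m;\sigma_1)\|\partial_jF\|_{\sigma_1,0}^2\le C\lambda_W(m;\sigma_1)\|F\|_{\sigma,0}^2.$$
Letting $F^{\sharp\sigma}$ approach $V$ gives $\mathbb E|V|^2\le C\lambda_W(m;\sigma_1)$. Apply this at the frequencies $b^jm$ and use orthogonality:
$$\mathbb E\big|\mathbb E[S_jw(b^j\Theta)\mid Y]\big|^2\le C/Z.$$
The same bound holds without $S_j$, by monotonicity in the noise level.

For general $D$ the coordinates are independent under $p_0$. Each summand in (7) therefore has second moment at most $Ca^2Z^{-D}$. Bounding $K_W$ by the $\chi^2$ divergence gives
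$$NK_W\le CN\big(W^2M^{-2s}Z^{-D}+W^6M^{-6s}\big)\le CW^6N^{-\delta/2},$$
where we used $6s\ge2s+d$. This tends to zero. Pinsker's inequality and the two-point bound complete the proof. ∎

### D. Localization Along Pseudo-Orbits and the Upper Bound

The estimator repeatedly improves a preliminary map $g$. To correct $g(z)$, it weights each window by a function that concentrates on orbits starting near $z$. The true orbits are only pseudo-orbits of $g$, so the weight must tolerate one-step errors. We build it from blocks.

Fix an even integer $J>s+D$, and write $O_f(x)=(x,f(x),\dots,f^{L-1}(x))$.

**Lemma 10 (Localizing block).** *For every $\delta>0$ there are $L\ge2$ and $r_1>0$, with $A=b^{\delta L}\ge4$, for which the following holds. For $g\in\mathcal F_{r_1}$ and $z\in\mathbb T^D$ there is a real trigonometric polynomial $Q=Q_{g,z}$ on $(\mathbb T^D)^L$, with uniformly bounded degree and coefficients, such that every $f\in\mathcal F_{r_1}$ satisfies:*

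*(i) if $0<t\le b^{-L}$ and $\|f-g\|\le t$, then*
$$0\le Q(O_f(x))\le A\left(\frac{b^{-L}|f^L(x)-g^L(z)|+t}{|x-z|+t}\right)^J;$$

*(ii) $Q(O_f(x))\ge1/A$ whenever $|x-z|\le b^{-L}/2$;*

*(iii) for every $x'$,*
$$\sum_{f^L(x)=x'}\frac{\|Q\|^2_{\sigma,O_f(x)}}{|\det Df^L(x)|}\le b^{(d-2D+\delta)L}.$$

*Proof. Step 1: a polynomial for the linear map.* By Lemma 6, choose $\sigma'>\sigma$ with $D\Delta(\sigma')<d+\delta/2$. Consider the Jackson kernel
$$K(\theta)=\prod_{i=1}^D\Big(\frac{\sin\pi b^L\theta_i}{b^L\sin\pi\theta_i}\Big)^J.$$
It takes values in $[0,1]$ and has frequencies $|m|\le Jb^L/2$. Its coefficients satisfy $|\hat K(m)|\le\int K\le b^{-LD}$. It vanishes to order $J$ at the nonzero points of $b^{-L}\mathbb Z^D/\mathbb Z^D$.

First let $D=1$. For $\mathbf x$ near $\Gamma$, represent the one-step defects $\rho_i=x_{i+1}-bx_i$ by small real numbers, and put
$$v_j=-\sum_{i=j}^{L-2}b^{j-i-1}\rho_i,\qquad\theta(\mathbf x)=x_0-v_0.$$
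Then $\mathbf x-\mathbf v=O(\theta(\mathbf x))$ is the linear orbit shadowing $\mathbf x$. Fix a trigonometric polynomial $\chi(\rho)=\rho+O(\rho^{J+1})$. Replacing each $\rho_i$ by $\chi(\rho_i)$ gives trigonometric polynomials $\tilde v_j$ of type zero.

Write a frequency of $K$ as $m=m_0+b^Ll$, with $0\le m_0<b^L$. By (2), choose $F$ of type $m_0$ with $F(0)=1$ and $\|F\|_{\sigma',0}^2\le2/\lambda_L(m_0;\sigma')$. Set
$$F_m=e(blx_{L-1})F,\qquad P_m=\sum_{\alpha_0+\dots+\alpha_{L-1}\le J}\frac{(-\tilde{\mathbf v})^\alpha}{\alpha!}\,\partial^\alpha F_m.$$
Then $P_m$ has type $m$, and Taylor's theorem gives
$$P_m(\mathbf x)=e(m\theta(\mathbf x))+O_L(\operatorname{dist}(\mathbf x,\Gamma)^{J+1}).$$
Moreover, $P_m$ is a combination of at most $CL^{2J}$ terms $e(a\cdot\,)\partial^\alpha F$. Their coefficients, the norms $\|a\|_2$ and the orders of $\alpha$ are bounded independently of $L$. Lemma 5 gives
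$$\|P_m\|_{\sigma,0}^2\le CL^{4J}/\lambda_L(m_0;\sigma').$$

For general $D$, define $O$, $\Gamma$ and $\theta$ coordinatewise, and take products of these polynomials. The polynomial $P=\operatorname{Re}\sum_m\hat K(m)P_m$ satisfies, near $\Gamma$,
$$P(\mathbf x)=K(\theta(\mathbf x))+O_L(\operatorname{dist}(\mathbf x,\Gamma)^{J+1}).\tag{8}$$
Averaging over the solutions of $b^L\theta=x'$ makes different residue classes of $m$ modulo $b^L$ orthogonal. Each class contains at most $(J+1)^D$ frequencies of $K$. Hence, for large $L$,
$$b^{-LD}\sum_{b^L\theta=x'}\|P\|_{\sigma,O(\theta)}^2\le CL^{4JD}b^{-2LD}Z_L(\sigma')^D\le\tfrac12b^{(d-2D+\delta)L}.\tag{9}$$
Fix such an $L$ with $A\ge2(5\pi)^{JD}$. For the rest of the proof, implicit constants may depend on $L$, and $r=r_1$ is chosen sufficiently small afterwards.

*Step 2: moving the zeros.* Let $P_z=P(\,\cdot-O(z))$ and
$$\mathcal W=\{O_g(w):g^L(w)=g^L(z),\ w\ne z\}.$$
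Each $\mathbf w\in\mathcal W$ is within $O(r)$ of a distinct point $\bar{\mathbf w}=O(z+pb^{-L})$, where $p\in\mathbb Z^D$ is nonzero modulo $b^L$. By (8), $P_z$ vanishes to order $J$ at $\bar{\mathbf w}$. Its derivatives of order below $J$ at $\mathbf w$ are therefore $O(r)$.

Hermite interpolation at these uniformly separated points gives a real trigonometric polynomial $E$, of bounded degree and with coefficients $O(r)$, such that $P_z-E$ vanishes to order $J$ on $\mathcal W$. Define
$$Q=P_z-E+\sqrt r\,S,\qquad S(\mathbf x)=\prod_{\mathbf w\in\mathcal W}\Big(\sum_\nu\sin^2\pi(\mathbf x_\nu-\mathbf w_\nu)\Big)^{J/2},$$
where $\nu$ runs over all $LD$ scalar coordinates. The function $S$ is comparable to $\operatorname{dist}(\,\cdot\,,\mathcal W)^J$.

The coefficients of $Q-P_z$ are $O(\sqrt r)$. Over $L$ steps, the orbits, preimages and Jacobians of $f$ differ from the linear ones by $O(r)$. Thus (9) gives (iii). Likewise,
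$$Q(O_f(x))=K(x-z)+O(\sqrt r).$$
This is at most $2$. It also gives (ii), because $K(\theta)\ge(2/\pi)^{JD}$ for $|\theta|\le b^{-L}/2$.

*Step 3: the pointwise bound.* Suppose $O_f(x)=\mathbf w+\mathbf y$, where $\mathbf w\in\mathcal W$ and $\mathbf y$ is a bounded real vector. The function
$$\mathbf y'\mapsto(P_z-E)(\mathbf w+\mathbf y')-P_z(\bar{\mathbf w}+\mathbf y')$$
vanishes to order $J$ at zero and has derivatives of order $J$ bounded by $O(r)$. Also, $\operatorname{dist}(\bar{\mathbf w}+\mathbf y,\Gamma)=O(\min(r,|\mathbf y|))$. By (8),
$$(P_z-E)(O_f(x))=K(\theta(\bar{\mathbf w}+\mathbf y)-z)+O(r|\mathbf y|^J).\tag{10}$$
Choose $\mathbf w$ and $\mathbf y$ with $|\mathbf y|$ minimal. Then $\sqrt r\,S$ dominates the error, so $Q(O_f(x))\ge0$.

For the upper bound, put $\omega=b^{-L}|f^L(x)-g^L(z)|+t$ and $\Omega=\omega/(|x-z|+t)$. Lift the $f$-orbit of $x$ to $\mathbb R^D$. Choose the lift of $g^L(z)$ nearest its endpoint, and pull that point back by the lift of $g$. The differences $y_j$ between the two orbits satisfy $|y_j|\le(|y_{j+1}|+t)/(b-r)$. Consequently,
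$$|y_j|\le2b^j\omega\qquad(0\le j<L).$$
If this $g$-orbit starts at $z$, then $|x-z|\le2\omega$. Hence $\Omega\ge1/3$, and (i) follows from $Q(O_f(x))\le2$.

Otherwise the $g$-orbit defines a point $\mathbf w\in\mathcal W$, and (10) applies with $\mathbf y=(y_j)_{j<L}$. The defects $y_{j+1}-by_j$ are $O(r)$, so the formula for $\theta$ telescopes to
$$\theta':=\theta(\bar{\mathbf w}+\mathbf y)-z=pb^{-L}+\beta,\qquad\beta=b^{1-L}y_{L-1},\qquad|\beta|\le2\omega.$$
Using the largest coordinate of $\theta'$ in the definition of $K$ gives $K(\theta')\le\min(1,\pi\omega/|\theta'|)^J$.

We also have $|x-z|\le|\theta'|+O(r)$ and $|\theta'|+|\beta|\ge b^{-L}$. For small $r$, these imply $|x-z|+t\le2|\theta'|+3\omega$. Hence $K(\theta')\le(5\pi\Omega)^J$. The remaining terms of $Q$ are $O(\sqrt r\,\omega^J)$, which is at most $\Omega^J$. This proves (i). ∎

**Theorem 11 (Matching upper bound).** *For every $\gamma\in(0,1)$ there is $r_0>0$ such that, for $r\le r_0$ and all $n,k$, an estimator with values in $\mathcal F_r$ satisfies*
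$$\sup_{f\in\mathcal F_r}\mathbb E\|\hat f-f\|\le C\,b^{-(1-\gamma)s\min(k,k_*)}.$$

*Proof.* We may assume $s(1-\gamma)>1$. Below, $O(\delta)$ has a constant depending only on $s,D,d$. Choose $\delta$ so small that $s(1-\gamma)\ge1+\delta$ and each such term is at most $\gamma/2$. Take $L$ and $A$ from Lemma 10, and put
$$h_q=b^{-qL},\qquad\varepsilon_q=h_q^{s(1-\gamma)},\qquad q_*=\lfloor\min(k,k_*)/L\rfloor.$$
Suppose that $q\le q_*$ and that we know a map $g\in\mathcal F_r$ with $\|f-g\|\le\varepsilon_q$. We show how to reduce the error to $\varepsilon_{q+1}$. Write $h=h_q$ and $\varepsilon=\varepsilon_q$, and note that $A^q=h^{-\delta}$.

*Step 1: the weight.* For $z\in\mathbb T^D$ define
$$\Psi(x_0,\dots,x_{qL-1})=\prod_{i<q}Q_{g,g^{iL}(z)}(x_{iL},\dots,x_{(i+1)L-1}).$$
Let $\psi(x)$ be its value on the $f$-orbit of $x$. Apply Lemma 10(i) to block $i$ with $t=hb^{iL}$. The ratios telescope, giving
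$$0\le\psi(x)\le Ch^{-\delta}(1+|x-z|/h)^{-J}.\tag{11}$$

The usual accumulation of errors along a pseudo-orbit (Palmer, 2000; Jooma Abbajee et al., 2026), here the recursion $E_{j+1}\le(b+r)E_j+\|f-g\|$, gives
$$|f^j(x)-g^j(z)|\le(b+r)^j\big(|x-z|+\|f-g\|\big).\tag{12}$$
Take $r$ so small that $(b+r)^L\le2b^L$. If $|x-z|\le h^{1+\delta}$, then at $j=iL$ with $i<q$ the right side is at most $2^{i+1}b^{iL}h\,4^{-q}\le b^{-L}/2$. Lemma 10(ii) therefore gives
$$\psi(x)\ge h^\delta\qquad(|x-z|\le h^{1+\delta}).\tag{13}$$

*Step 2: the bias.* Apply sines coordinatewise and put $w=\sin2\pi u_f-\sin2\pi u_g$. Interpolating between $\|w\|_\infty\le C\varepsilon$ and $\|w\|_{C^s}\le C$ shows that $w$ has Lipschitz constant at most $C\varepsilon^{1-1/s}$.

Taylor expansion in the local coordinates $\sin2\pi(x_i-z_i)$ gives a known trigonometric polynomial $T$, of bounded degree and coefficients, with $|\sin2\pi u_g(x)-T(x)|\le C|x-z|^s$. The polynomial $G(x_0,x_1)=\sin2\pi(x_1-bx_0)-T(x_0)$ then satisfies
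$$G(x,f(x))=w(z)+O\big(\varepsilon^{1-1/s}|x-z|+|x-z|^s\big).$$
Let $p$ be any density with values in $[1/C,C]$. Since $J>s+D$, estimates (11) and (13) give
$$\int\psi p\ge c\,h^{D+O(\delta)},\qquad\left|\frac{\int G(x,f(x))\psi(x)p(x)\,dx}{\int\psi p}-w(z)\right|\le C\varepsilon h^{\gamma-O(\delta)}.\tag{14}$$
Here we used $\varepsilon^{1-1/s}h=\varepsilon h^\gamma\ge h^s$.

*Step 3: the variance.* Evaluate $\Psi^{\sharp\sigma}$ and $(G\Psi)^{\sharp\sigma}$ on a fresh segment of $qL$ observations. Condition on all earlier observations. By Lemma 3(i), the starting point has a density $p$ as in Step 2, so the conditional means are the two integrals in (14).

Given the starting point, the second moments factor over blocks. The first block, which contains $G$, contributes a bounded factor. Changing variables by $f^L$ and applying Lemma 10(iii) to each later block bounds both conditional second moments by $Ch^{2D-d-\delta}$.

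Average the two statistics over $n'\ge cN/(\log N)^3$ successive disjoint segments. The averages of their conditional means are again the integrals in (14), now for the averaged density. The deviations from these means are martingale differences. By Chebyshev's inequality, with conditional probability at least $3/4$ both averaged deviations, divided by $\int\psi p$, are at most
$$Ch^{-d/2-O(\delta)}/\sqrt{n'}\le Ch^{s-O(\delta)}.$$
The last inequality uses $n'\ge cN^{1-\delta}$ and $N\ge h^{-(2s+d)}$. For large $q$, the ratio of the two empirical averages thus estimates $w(z)$ within $C\varepsilon h^{\gamma/2}$.

*Step 4: iteration.* Repeat Step 3 on $C\log N$ fresh batches and take coordinatewise medians. By Azuma's inequality and a union bound, the same accuracy holds on a whole grid of spacing $1/N$, with probability at least $1-N^{-2}$.

Adding $\sin2\pi u_g$ gives estimates of $\sin2\pi u_f$ on the grid. From a countable dense subset of $\mathcal F_r$, select $g'$ so that $\sin2\pi u_{g'}$ minimizes the largest discrepancy from these estimates to within $h^s$. The function $\sin2\pi u$ has a Lipschitz inverse on $|u|\le1/8$, and $1/N\le h^s$. Therefore
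$$\|g'-f\|\le C\varepsilon h^{\gamma/2}\le\varepsilon_{q+1}$$
for all $q\ge q_0$, where $q_0$ does not depend on $r$.

Choose $r_0\le\varepsilon_{q_0}$ small enough for the preceding steps. Start from $g(x)=bx$ and run the rounds $q=q_0,\dots,q_*$. Cutting the windows into segments of length $q_*L$ supplies at least $cN/\log N$ segments, which suffices for all rounds and batches. With probability at least $1-C/N$, the final error is at most $\varepsilon_{q_*+1}$. This proves the bound. If $q_*<q_0$ or $N$ is bounded, the initial map already satisfies it after enlarging $C$. ∎

### E. The Critical Window and the Forecast Horizon

Theorems 8, 9 and 11 combine as follows.

**Corollary 12 (Exact local minimax exponent).** *Suppose $d\le4s$. For every $\delta\in(0,1)$, all sufficiently small $r$ and all $n,k$,*
$$c\,(\log N)^{-s/2}\,b^{-(1+\delta)s\min(k,k_*)}\le\mathcal R_r(n,k)\le C\,b^{-(1-\delta)s\min(k,k_*)}.$$
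*When $k\le k_*$, the assumption $d\le4s$ is unnecessary.*

In particular, windows of length $\kappa\log_bN$ have local minimax exponent $s\min\{\kappa,1/(2s+d)\}$. A single trajectory has exponent $s/(2s+d)$.

**Corollary 13 (Optimal forecast horizon).** *Suppose $d\le4s$, $N\to\infty$ and $k/\log\log N\to\infty$. Put $t_*=s\min(k,k_*)$. For every $\delta\in(0,1)$ and all sufficiently small $r$:*

*(i) some estimator satisfies $\sup_{f\in\mathcal F_r}\mathbb E\|\hat f^t-f^t\|\to0$, uniformly in $t\le(1-\delta)t_*$;*

*(ii) for large $N$ and every $t\ge(1+\delta)t_*$, every estimator of $f^t$ has worst-case risk at least $1/8$.*

*Proof.* (i) Apply (12) with $x=z$, and Theorem 11 with $\gamma=\delta/2$. The expected error is at most $C(b+r)^{(1-\delta)t_*}b^{-(1-\delta/2)t_*}$, which tends to zero for small $r$.

(ii) Use the pair of Theorem 8 when $k\le k_*$. Otherwise use the pair of Theorem 9, with tolerance $\delta/2$. In both cases $b^ta\to\infty$, and the two functions $v$ differ by a function of oscillation at least $a$. For the second pair, this follows because $v(0)=a$ and $\int v=aZ^{-D}\le a/2$.

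The lifts satisfy
$$f_v^t(x)=b^tH^{-1}(x)+O(a),\qquad H^{-1}(x)=x-v(x)\mathbf e_1+o(a).$$
The first coordinate of the difference of the two lifted iterates is therefore continuous with oscillation greater than one. At some point the iterates are at torus distance $1/2$, and the two-point bound applies. ∎

Part (ii) also covers estimators designed directly for $t$-step prediction. To first order, these have no horizon advantage over iterating a well-estimated one-step map.

## IV. Evaluation of the Effective Dimension

We now show that the noise always changes the exponent, and identify the size of the change at small and large noise.

**Lemma 14 (Size of the noise factor).** *For every $\sigma>0$,*
$$1<\Delta(\sigma)\le\log_b\sum_{m=0}^{b-1}e^{4\pi^2\sigma^2m^2}.$$
*In particular, $\Delta(\sigma)\to1$ as $\sigma\to0$. For $b=2$,*
$$\Delta(\sigma)=\frac{2\pi^2}{\log2}\,\sigma^2+O(1)\qquad(\sigma\to\infty).$$

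*Proof.* The upper bound is $\log_bZ_1$. For the strict lower bound, let $\mu$ be the conditional law of the first $L$ base-$b$ digits of $\Theta$, given $Y$ and $b^L\Theta\bmod1$. Jensen's inequality and Parseval's identity on $\mathbb Z/b^L\mathbb Z$ give
$$\sum_{0\le m<b^L}\lambda_L(m)\le b^L\,\mathbb E\sum_p\mu(p)^2.$$
Changing digit $i$ moves $b^j\Theta$ by at most $b^{j+1-i}$ for $j<i$, and leaves the later states unchanged. The likelihood changes by a bounded factor. Each value of a digit thus has conditional probability at most $1-c$ given the other digits, so $\max_p\mu(p)\le(1-c)^L$. Cauchy–Schwarz now gives $Z_L\ge(b/(1-c))^L$.

For $b=2$, let $\kappa_L(m)$ be the minimum of $\|a\|_2^2$ over $a\in\mathbb Z^L$ with $\sum_ja_j2^j=m$. Using one character in (2) gives $\lambda_L(m)\ge e^{-4\pi^2\sigma^2\kappa_L(m)}$. Conversely, Parseval's identity for $A_m^L$ gives, for $\sigma\ge1$ and an absolute constant $C$,
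$$\lambda_L(m)\le(\min\varphi)^{-L}\sum_{\sum_ja_j2^j=m}e^{-4\pi^2\sigma^2\|a\|_2^2}\le C^Le^{-4\pi^2(\sigma^2-1)\kappa_L(m)}.$$

Every integer has a binary expansion with digits $0,\pm1$ and no two adjacent nonzero digits, and this expansion uses the fewest signed powers of two (Reitwiesner, 1960). Hence $\kappa_L(m)\le L/2+4$ for $0\le m<2^L$, after replacing a possible term $2^L$ by $2\cdot2^{L-1}$. Since $\|a\|_2^2\ge\|a\|_1$, the integer $m=\sum_{0\le j<L/2}4^j$ has $\kappa_L(m)\ge L/2$. The asymptotic formula follows. ∎

Table I evaluates the closed-form bound for the doubling map of the circle. Every row satisfies $d\le4s$, and in every row the exact exponent is strictly below the regression value $0.4$.

**Table I.** Bounds from Lemma 14 for $D=1$, $b=2$ and $s=2$.

| $\sigma$ | Upper bound on $d$ | Lower bound on $s/(2s+d)$ |
|---|---|---|
| 0.05 | 1.08 | 0.393 |
| 0.10 | 1.32 | 0.375 |
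| 0.20 | 2.55 | 0.305 |
| 0.25 | 3.68 | 0.260 |

The regression exponent is also unattainable when $d>4s$, provided $D<4s$. Indeed, extra noise can be added to the data, so the lower bound of Theorem 9 at any smaller noise level still applies.

## V. Discussion and Conclusions

For smooth maps near a linear expanding map, Gaussian observation noise replaces the dimension $D$ by $d=D\Delta(\sigma)$. When $d\le4s$, this number determines the local minimax exponent, the shortest window that attains it and the longest achievable forecast horizon. Below the critical length, the window limits accuracy and additional data cannot improve the exponent. Above it, the sample size is the limit. The two bounds meet because the same coefficients $\lambda_L(m;\sigma)$ govern both the information in a perturbation and the variance of the best unbiased estimator.

The results have three limitations. First, the upper bound reaches the exact exponent only as the radius of the class tends to zero. The formula relies on the group structure and constant expansion of the reference map, and we do not determine the exponent near a general hyperbolic map. Second, when $d>4s$ the cubic term in (7) is no longer negligible. Theorems 8 and 11 still hold there, but the exponent for long windows remains open. Third, the noise level is assumed known, and we make no claim that gradient-based multistep training attains these rates. The lower bounds do apply to every training method that uses such data.
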